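# A Short Proof of Epi-Convergence for Discretized Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

Pennanen showed that consistent scenario-tree discretizations of a convex multistage stochastic program epi-converge to it, provided that the cost is lower semicontinuous and lower compact and that feasible policies have suitable almost surely continuous approximations. His proof rests on Ioffe's semicontinuity theorem for integral functionals. This paper gives a short proof that invokes no such theorem. In this setting, lower compactness turns out to be a pointwise lower bound, so the cost may be taken nonnegative. It is then a countable supremum of affine functions multiplied by indicators of open sets, and the lower epi-limit inequality follows by monotone convergence. The first-moment assumption of the original theorem is not needed.

*Key words*: multistage stochastic program; scenario tree; epi-convergence; lower compactness
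*MSC2020 subject classification*: Primary: 90C15, 49J45, 49M25

---

**1. Introduction.** Consider a decision process with stages $k=0,\dots,K$, in which a vector $x_k\in\mathbb R^{n_k}$ is chosen once $\xi_0,\dots,\xi_k$ have been revealed. Each $\xi_k$ ranges over a Borel set $\Xi_k\subset\mathbb R^{d_k}$. The product $\Xi=\Xi_0\times\dots\times\Xi_K$ carries its relative topology, its Borel σ-field $\mathcal F$, and a probability measure $P$. Let $\mathcal F_k$ be the σ-field generated by $\xi_0,\dots,\xi_k$, and put $n=n_0+\dots+n_K$. A function $x\colon\Xi\to\mathbb R^n$ is *nonanticipative* if each $x_k$ is $\mathcal F_k$-measurable. The elements of $X(P)=L^\infty(\Xi,\mathcal F,P;\mathbb R^n)$ that have a nonanticipative version form a subspace $\mathcal N(P)$. The problem is to

$$\underset{x\in\mathcal N(P)}{\text{minimize}}\quad E^Pf(x(\xi),\xi).\tag{$SP(P)$}$$

Throughout, $f\colon\mathbb R^n\times\Xi\to(-\infty,+\infty]$ is Borel, and $f(\cdot,\xi)$ is convex and lower semicontinuous (lsc) for every $\xi$. An expectation is $+\infty$ if the positive part of the integrand is not integrable.

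Replacing $P$ by finitely supported measures $P^\nu$ gives finite-dimensional problems $(SP(P^\nu))$. Olsen [8] studied these in the linear case. For convex problems, Pennanen [9, Theorem 3.2] gave conditions under which they epi-converge to $(SP(P))$, and in [10] he treated trees built from integration quadratures. The purpose of this paper is to prove the theorem of [9] more simply.

The hard half of that theorem is the lower epi-limit inequality, which [9] deduces from Ioffe [7, Theorem 1]. Semicontinuity theorems of this kind have been proved with Mazur's lemma (Berkovitz [2], Ioffe [7]), Young measures (Balder [1]), affine minorants with Carathéodory coefficients (see Buttazzo [3]), and conjugate duality (Giner [6]). Roskovec and Soudský [12] give an elementary argument based on the theorems of Egorov and Lusin. It concerns finite continuous integrands, so it does not cover the infinite penalties allowed here.

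The proof below uses none of these tools. It rests on two observations.

- The lower compactness hypothesis of [9] forces $f$ to be bounded below on $B\times\Xi$ for every ball $B$. This removes uniform integrability from the argument, along with the auxiliary integrand that [9] introduces to absorb the scenario weights.
- Once $f$ is nonnegative, a *fixed* affine function can be used on the open set of those $\xi$ where it lies strictly below $f(\cdot,\xi)$ on $B$, and replaced by zero elsewhere. No coefficients need to be selected continuously, and no convex combinations of policies are formed.

Approximating from below by affine functions and localizing on disjoint sets is a classical plan, associated with De Giorgi [4]; see [3]. Concentrating on small sets to extract a pointwise bound is also a standard device; see Fonseca and Leoni [5], and see [7, §3] and [6, §8] for links between growth conditions and lower compactness. The contribution here is to reduce the theorem of [9] to very simple forms of these two ideas. We do not reprove Ioffe's theorem in its general form. For the upper epi-limit we keep Pennanen's recovery policies, but diagonalize without metrizing the weak\*-topology.

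Section 2 places all the problems in one space. Section 3 states and proves the theorem.

**2. Reformulations.** We use the construction of [9, §2]. Let $F(x)=E^Pf(x(\xi),\xi)$ for $x\in\mathcal N(P)$, and let $F=+\infty$ on the rest of $X(P)$. For $\nu=1,2,\dots$, let

$$P^\nu=\sum_{i=1}^\nu p^{\nu,i}\delta_{\xi^{\nu,i}},\qquad p^{\nu,i}>0,$$

be a probability measure on $\Xi$, and let $\{\Xi^{\nu,i}\}_{i=1}^\nu$ be a partition of $\Xi$ into Borel *cells* with $P(\Xi^{\nu,i})>0$. Define

$$s^\nu(\xi)=\xi^{\nu,i},\qquad \psi^\nu(\xi)=\frac{p^{\nu,i}}{P(\Xi^{\nu,i})}\qquad\text{for }\xi\in\Xi^{\nu,i}.$$

A policy for $(SP(P^\nu))$ is the restriction of a nonanticipative function $y$ to the scenarios $\xi^{\nu,i}$. It is identified with the step function $y\circ s^\nu\in X(P)$, which determines it because no cell is null. The objective becomes

$$F^\nu(x)=\begin{cases}E^{P^\nu}f(y(\xi),\xi)&\text{if }x=y\circ s^\nu\text{ with }y\text{ nonanticipative},\\+\infty&\text{otherwise.}\end{cases}\tag{1}$$

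Let $\mathcal N^\nu(P)$ consist of the elements of $X(P)$ with a version whose $k$th component is $(s^\nu)^{-1}(\mathcal F_k)$-measurable for each $k$. It contains every $y\circ s^\nu$ in (1). Summing over the cells therefore gives

$$F^\nu(x)<\infty\quad\Longrightarrow\quad x\in\mathcal N^\nu(P)\ \text{ and }\ F^\nu(x)=E^P[\psi^\nu f(x,s^\nu)].\tag{2}$$

**3. Epi-convergence.** Convergence $x^\nu\to x$ in $X(P)$ will mean weak\*-convergence: $E^P[x^\nu\cdot v]\to E^P[x\cdot v]$ for all integrable $v$. Such a sequence is bounded in $L^\infty$, by the uniform boundedness principle. A uniformly bounded sequence that converges in probability also converges weak\*, by dominated convergence. As in [9], the epi-limits are

$$(\text{e-lim inf}\,F^\nu)(x)=\inf_{x^\nu\to x}\liminf_{\nu\to\infty}F^\nu(x^\nu),\qquad(\text{e-lim sup}\,F^\nu)(x)=\inf_{x^\nu\to x}\limsup_{\nu\to\infty}F^\nu(x^\nu),$$

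and $F^\nu$ *epi-converges* to $F$ if both equal $F$. The consistency required of the trees is the following, where $I$ is the identity on $\Xi$.

**Assumption 3.1.** *The measures $P^\nu$ and their partitions satisfy*

$$\mathcal N^\nu(P)\subset\mathcal N(P),\tag{A1}$$
$$s^\nu\to I\ \text{ in probability},\tag{A2}$$
$$\psi^\nu\to1\ \text{ in }L^\infty.\tag{A3}$$

We write $\chi_A$ for the function equal to $1$ on $A$ and $0$ elsewhere. The first lemma is the usual continuous mapping argument; compare [9, Lemma 3.1].

**Lemma 3.1.** *Assume* (A2). *If a bounded Borel function $\varphi$ on $\Xi$ is continuous at almost every point of a Borel set $A$, then $E^P[\chi_A|\varphi\circ s^\nu-\varphi|]\to0$.*

**Proof.** Each subsequence has a further subsequence along which $s^\nu\to I$ almost surely. Along it, the expectations tend to zero by dominated convergence. □

Put $f_-=\min\{f,0\}$. In the terminology of [7] and [9], $f$ has the *lower compactness property* if $\{f_-(u^\nu,t^\nu)\}$ is weakly precompact in $L^1$ whenever $u^\nu$ converges in $X(P)$, the measurable maps $t^\nu\colon\Xi\to\Xi$ converge in probability, and $\sup_\nu E^Pf(u^\nu,t^\nu)<\infty$.

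**Lemma 3.2.** *In the setting of §2, if $f$ has the lower compactness property, then $f$ is bounded below on $B\times\Xi$ for every closed ball $B\subset\mathbb R^n$.*

**Proof.** Let $C^\nu$ be a least probable cell of the $\nu$th partition, so that $0<P(C^\nu)\le1/\nu$. If the claim fails, there are points $(z^\nu,\eta^\nu)\in B\times\Xi$ with $f(z^\nu,\eta^\nu)\le-\nu/P(C^\nu)$. Let $(u^\nu,t^\nu)$ equal $(z^\nu,\eta^\nu)$ on $C^\nu$ and $(z^1,\eta^1)$ elsewhere. Then $u^\nu\to z^1$ in $X(P)$ and $t^\nu\to\eta^1$ in probability. The functions $f(u^\nu,t^\nu)$ are negative, with expectations at most $-\nu$. They are thus unbounded in $L^1$ and cannot be weakly precompact, a contradiction. □

The only fact needed from convex analysis is that an lsc convex function $\mathbb R^n\to(-\infty,+\infty]$ is the supremum of its affine minorants (Rockafellar [11, Theorem 12.1]). Let $\ell_1,\ell_2,\dots$ list the affine functions on $\mathbb R^n$ with rational coefficients.

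**Lemma 3.3.** *Let $B$ be a closed ball, and let $f$ be lsc and nonnegative on $B\times\Xi$. Then the sets $U_j=\{\xi\in\Xi\mid\ell_j<f(\cdot,\xi)\text{ on }B\}$ are open in $\Xi$, and*

$$f(z,\xi)=\sup_j\chi_{U_j}(\xi)\,\ell_j(z)\qquad\text{for all }(z,\xi)\in B\times\Xi.\tag{3}$$

**Proof.** The complement of $U_j$ is the projection on $\Xi$ of the closed set $\{(z,\xi)\in B\times\Xi\mid f(z,\xi)\le\ell_j(z)\}$. It is closed because $B$ is compact.

Since $f\ge0$, no term of the supremum exceeds $f(z,\xi)$. Given a real $\alpha<f(z,\xi)$, take an affine $\ell\le f(\cdot,\xi)$ with $\varepsilon:=\ell(z)-\alpha>0$. As $B$ is bounded, some $\ell_j$ satisfies $\ell-\varepsilon<\ell_j<\ell$ on $B$. Then $\xi\in U_j$ and $\ell_j(z)>\alpha$. □

The following is [9, Theorem 3.2], without its hypothesis $E^P|\xi|<\infty$.

**Theorem 3.1.** *Let Assumption 3.1 hold.*

(1) *If $f$ is lsc on $\mathbb R^n\times\Xi$ and has the lower compactness property, then $\text{e-lim inf}\,F^\nu\ge F$.*

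(2) *Suppose that each $x$ with $F(x)<\infty$ is the weak\*-limit of a uniformly bounded sequence of nonanticipative, $P$-a.s. continuous functions $y^\mu$ satisfying*

$$\limsup_{\nu\to\infty}E^{P^\nu}f(y^\mu(\xi),\xi)\le E^Pf(y^\mu(\xi),\xi)\ \text{ for all }\mu,\qquad\limsup_{\mu\to\infty}F(y^\mu)\le F(x).\tag{4}$$

*Then $\text{e-lim sup}\,F^\nu\le F$.*

*Under both sets of hypotheses, $F^\nu$ epi-converges to $F$.*

**Proof.** For the first claim, let $x^\nu\to x$. We must show that $\liminf F^\nu(x^\nu)\ge F(x)$. Discard the indices with $F^\nu(x^\nu)=+\infty$; if only finitely many remain, there is nothing to prove. By (2) and (A1), $x^\nu\in\mathcal N(P)$. Hence $x\in\mathcal N(P)$, because $w=x_k-E^P[x_k\mid\mathcal F_k]$ satisfies

$$E^P|w|^2=E^P[x_k\cdot w]=\lim_\nu E^P[x_k^\nu\cdot w]=0.$$

Choose a closed ball $B$ and versions of $x$ and all the $x^\nu$ with values in $B$. Adding a constant to $f$ adds the same constant to $F$ and $F^\nu$. By Lemma 3.2 we may therefore assume that $f\ge0$ on $B\times\Xi$.

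By Lemma 3.3, the bounded functions $g_m=\max_{j\le m}\chi_{U_j}\ell_j(x)$ increase to $f(x(\cdot),\cdot)$. Fix $m$, and let $A_j$ be the set of points of $U_j$ at which $j$ is the first index attaining this maximum. The $A_j$ are disjoint Borel sets, and $g_m=\sum_{j\le m}\chi_{A_j}\ell_j(x)$. From (2), (3), and $f\ge0$,

$$F^\nu(x^\nu)\ \ge\ \sum_{j\le m}E^P\big[\chi_{A_j}\,\psi^\nu\,\chi_{U_j}(s^\nu)\;\ell_j(x^\nu)\big].\tag{5}$$

Since $U_j$ is open, $\chi_{U_j}$ is continuous at every point of $A_j\subset U_j$. By Lemma 3.1 and (A3), the factor $\chi_{A_j}\psi^\nu\chi_{U_j}(s^\nu)$ tends to $\chi_{A_j}$ in $L^1$. The other factor, $\ell_j(x^\nu)$, is uniformly bounded and tends weak\* to $\ell_j(x)$. So the right side of (5) tends to $E^Pg_m$. Monotone convergence now gives

$$\liminf_{\nu\to\infty}F^\nu(x^\nu)\ge\sup_mE^Pg_m=F(x).$$

For the second claim, let $F(x)<\alpha<\infty$ and take $y^\mu$ as in the hypothesis. After dropping finitely many terms, $F(y^\mu)<\alpha$ for all $\mu$. For each fixed $\mu$, formulas (1) and (4) and Lemma 3.1 show that

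$$F^\nu(y^\mu\circ s^\nu)<\alpha\quad\text{and}\quad E^P|y^\mu\circ s^\nu-y^\mu|<1/\mu\tag{6}$$

for all large $\nu$. Hence the largest $\mu\le\nu$ satisfying (6), denoted $\mu(\nu)$, exists for large $\nu$ and tends to infinity. Put $x^\nu=y^{\mu(\nu)}\circ s^\nu$. The differences $x^\nu-y^{\mu(\nu)}$ are uniformly bounded and tend to zero in $L^1$, hence weak\*. Thus $x^\nu\to x$ and $\limsup F^\nu(x^\nu)\le\alpha$. As $\alpha>F(x)$ was arbitrary, the claim follows. □

**Remark 3.1.** (1) A footnote in [9] allows the $\nu$th tree to have any finite number of scenarios. The theorem remains true in that generality. The number of cells was used only in Lemma 3.2, where any Borel sets with $0<P(C^\nu)\to0$ will do. If there are no such sets, every nonnull set has probability at least some $\delta>0$. Shrinking balls then show that each point of the support has mass at least $\delta$, so the support is finite. In that case $(x^\nu,s^\nu,\psi^\nu)\to(x,I,1)$ at each point of the support, and the lower bound follows by applying the lower semicontinuity of $f$ to each term of the finite sum in (2).

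(2) The converse of Lemma 3.2 holds, because uniformly bounded sequences are weakly precompact in $L^1$. In the setting of §2, lower compactness is therefore equivalent to boundedness from below on every $B\times\Xi$.

(3) The proof uses (A3) only through $\psi^\nu\to1$ in $L^1$. It can thus be weakened to $\sum_i|p^{\nu,i}-P(\Xi^{\nu,i})|\to0$.

In the definition of lower compactness in [9], the arbitrary sequence called $t^\nu$ above is written $s^\nu$. Lemma 3.2 uses the fact that this sequence is arbitrary. The next example shows that the theorem would be false if the definition were restricted to the particular maps $s^\nu$ of §2.

**Example 3.1.** Let $K=0$, let $P$ be uniform on $\Xi=(0,1)$, and let $f(z,\xi)=\log(\xi/(1-\xi))$, so that $F\equiv0$. For $\nu\ge2$, take $\nu$ equal intervals as cells. Give each inner cell its midpoint as scenario, with $\psi^\nu=1$. In the first cell, choose the point where $f=-\nu^3$, with $\psi^\nu=1+1/\nu$. In the last, choose the point where $f=\nu^3+\nu^2$, with $\psi^\nu=1-1/\nu$. Assumption 3.1 holds. For any $u^\nu$ we have $E^Pf(u^\nu,s^\nu)=\nu$, so the restricted condition holds vacuously. Yet $F^\nu(0)=-\nu-1\to-\infty$.

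## References

[1] Balder, E. J. 1984. A general approach to lower semicontinuity and lower closure in optimal control theory. *SIAM J. Control Optim.* **22**(4) 570–598.

[2] Berkovitz, L. D. 1974. Lower semicontinuity of integral functionals. *Trans. Amer. Math. Soc.* **192** 51–57.

[3] Buttazzo, G. 1989. *Semicontinuity, Relaxation and Integral Representation in the Calculus of Variations*. Longman, Harlow, UK.

[4] De Giorgi, E. 1968–1969. *Teoremi di semicontinuità nel calcolo delle variazioni*. Istituto Nazionale di Alta Matematica, Rome.

[5] Fonseca, I., G. Leoni. 2007. *Modern Methods in the Calculus of Variations: $L^p$ Spaces*. Springer, New York.

[6] Giner, E. 2015. A useful underestimate for the convergence of integral functionals. arXiv:1506.06005.

[7] Ioffe, A. D. 1977. On lower semicontinuity of integral functionals. I. *SIAM J. Control Optim.* **15**(4) 521–538.

[8] Olsen, P. 1976. Discretizations of multistage stochastic programming problems. *Math. Programming Stud.* **6** 111–124.

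[9] Pennanen, T. 2005. Epi-convergent discretizations of multistage stochastic programs. *Math. Oper. Res.* **30**(1) 245–256.

[10] Pennanen, T. 2009. Epi-convergent discretizations of multistage stochastic programs via integration quadratures. *Math. Programming* **116**(1–2) 461–479.

[11] Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

[12] Roskovec, T. G., F. Soudský. 2023. An elementary proof of Marcellini Sbordone semicontinuity theorem. *Kybernetika* **59**(5) 723–736.
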